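\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\Lap{\mathcal{L}}
\def\Qf{\mathcal{Q}}
\def\PSG{\mathcal{P}_{SG}(\Omega)}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\Large Sinkhorn Kernels on Distributions beyond Complete Monotonicity}\\
\vspace{0.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bachoc, B\'ethune, Gonz\'alez-Sanz and Loubes showed that a completely monotone function of the squared distance between Sinkhorn potentials is a positive definite kernel on probability measures. We determine exactly when this condition is necessary. For a reference measure with a density, it is necessary if and only if the input space is unbounded. On a bounded input space we obtain a much larger class of valid kernels. Although the embedding is infinite dimensional, this class contains compactly supported kernels of arbitrarily small range, obtained by smoothly truncating a Mat\'ern kernel. For the usual compactly supported references, we prove that the exponents in our conditions are optimal. Truncation has an exponentially small effect on Gaussian process prediction, uniformly over all designs.
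\end{abstract}

\section{Introduction}

\textbf{Context: radial kernels indexed by distributions.}
A common way to define a Gaussian process (GP) with distribution inputs is to embed the distributions in a Hilbert space and apply a function $F$ to the Hilbert distance, see \cite{CS10,BSGLS20,MPC22}. In \cite{BBGL23}, a distribution ${\rm P}$ on $\Omega\subset\R^d$ is represented by its Sinkhorn potential $g^{\rm P}$ towards a reference measure $\U$. The main theorem there, \cite[Theorem 3.1]{BBGL23}, states that
\[
F\big(\|g^{\rm P}-g^{\rm Q}\|_{L^2(\U)}\big)
\]
is positive definite when $F(\sqrt{\cdot})$ is completely monotone. Learning rates for the square exponential case are given in \cite{BBGL23b}. By Schoenberg's theorem \cite{Sch38}, complete monotonicity is necessary for validity on a \emph{whole} infinite dimensional Hilbert space, see \cite{BSGLS20}. The potentials fill only part of $L^2(\U)$. To our knowledge, neither a converse nor any further valid function $F$ was known for an infinite dimensional Sinkhorn embedding.

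\vskip .1in\noindent
\textbf{Context: compactly supported kernels.}
Complete monotonicity excludes negative correlations and compact supports. Compact supports are valuable in finite dimension because they give sparse covariance matrices \cite{Wen04,FGN06}. The results closest to ours are \cite{BCM18,BGNS20}: in a fixed finite dimension, a Mat\'ern covariance remains positive definite after multiplication by a wide enough smooth cutoff. We borrow this construction. Its known proofs compare spectral densities, with constants depending on the dimension, so they do not apply here. Whether a radial function valid on a subset must be valid on the ambient space is studied in \cite{Rud70} for Euclidean balls, and in \cite{Lu25} for other finite dimensional domains.

\vskip .1in\noindent
\textbf{Contributions.}
{\bf 1)} For every input space and every sub-Gaussian reference, we prove that either the condition of \cite{BBGL23} is necessary, or valid kernels of arbitrarily small range exist. A geometric criterion decides between the two cases.
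{\bf 2)} For bounded $\Omega$, we give a sufficient condition that strictly extends \cite[Theorem 3.1]{BBGL23}. It allows any sufficiently smooth shape away from the origin.
{\bf 3)} We show that a Mat\'ern kernel of length scale $\ell$ can be truncated at range $r$ once $r/\ell$ exceeds a power of $\log(1/r)$. For the usual references, the threshold is $(\log(1/r))^{d+o(1)}$.
{\bf 4)} We prove a necessary smoothness condition whose exponent matches the sufficient one. It rules out the Askey, spherical and Wendland functions.

\vskip .1in\noindent
\textbf{Outline.}
Section~\ref{s:def} fixes the notation. Section~\ref{s:ker} states the results on kernels, and Section~\ref{s:gp} gives their consequences for GPs. All proofs are in the Appendix, where the main tool is Proposition~\ref{p:dom}.

\section{Definitions and basic properties of Sinkhorn potentials}\label{s:def}

\subsection{General definitions and notations}

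A probability measure on $\R^d$ is sub-Gaussian if it integrates $e^{a\|x\|^2}$ for some $a>0$; no centering is required. We fix a nonempty Borel set $\Omega\subset\R^d$, a sub-Gaussian probability $\U$ on $\R^d$, and $\epsilon>0$. The probabilities on $\Omega$ form the set $\mathcal P(\Omega)$, and the sub-Gaussian ones form $\PSG$. The letters $c,C$ denote positive constants that may change from line to line and may depend on $\Omega,\U,\epsilon$.

A kernel is positive definite if all its Gram matrices are positive semidefinite. We write $K\preceq K'$ if $K'-K$ is positive definite. A \emph{Gaussian mixture} is a function
\[
F(t)=\int_{[0,\infty)}e^{-ut^2}d\nu(u),
\]
with $\nu$ finite and nonnegative. Schoenberg's theorem \cite{Sch38} says that, for continuous $F:[0,\infty)\to\R$, three properties are equivalent: $F$ is a Gaussian mixture; $F(\sqrt\cdot)$ is completely monotone; $F(\|x-y\|)$ is positive definite on $\R^n$ for every $n$. The Mat\'ern function of smoothness $\alpha>0$ is the mixture
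\begin{equation}\label{e:mat}
M_\alpha(t)=c_\alpha\int_0^\infty e^{-ut^2}e^{-1/(4u)}u^{-\alpha-1}du,\qquad M_\alpha(0)=1 .
\end{equation}

A \emph{cutoff} is a smooth compactly supported $\chi:\R\to\R$ such that $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^2$ for some $C$ and all $j\ge0$. For any compact interval, there are cutoffs equal to $1$ on it and supported in a prescribed neighborhood \cite[Sections 1.3--1.4]{Hor83}. A \emph{taper} is a cutoff that equals $1$ near $0$, is positive on $[0,1)$ and vanishes on $[1,\infty)$. An example is
\[
\chi(s)=\frac{\vartheta(1-|s|)}{\vartheta(1-|s|)+\vartheta(|s|-1/2)},\qquad \vartheta(s)=e^{-1/s}\mathbf 1_{s>0}.
\]

\subsection{Regularized optimal transport}

We use the following standard facts \cite{MNW19,Nutz}. For ${\rm P}\in\PSG$, there is a pair $(f,g)\in L^1({\rm P})\times L^1(\U)$ such that
\begin{equation}\label{e:sch}
e^{\frac1\epsilon(f(x)+g(y)-\frac12\|x-y\|^2)}\,d{\rm P}(x)\,d\U(y)\quad\text{has marginals ${\rm P}$ and $\U$.}
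\end{equation}
This pair solves the dual entropic transport problem. It is a.e.\ unique up to the changes $(f+a,g-a)$, $a\in\R$, and $g\in L^2(\U)$. Let $g^{\rm P}$ be the version of $g$ with zero $\U$-mean, and set
\[
\rho({\rm P},{\rm Q})=\|g^{\rm P}-g^{\rm Q}\|_{L^2(\U)},\qquad D=\sup_{{\rm P},{\rm Q}\in\PSG}\rho({\rm P},{\rm Q}).
\]
The diameter $D$ is finite when $\Omega$ is bounded. A continuous $F:[0,\infty)\to\R$ is called \emph{admissible} if $F(\rho)$ is positive definite on $\PSG$. In this terminology, \cite[Theorem 3.1]{BBGL23} says that Gaussian mixtures are admissible.

\section{Radial kernels based on regularized optimal transport}\label{s:ker}

\subsection{Necessity of complete monotonicity}

Let $V$ be the linear space of those $v\in\R^d$ for which $\langle v,\cdot\rangle$ takes finitely many values on $\supp\U$. Consider the condition
\begin{equation}\tag{H1}\label{H1}
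\sup_{x\in\Omega}\operatorname{dist}(x,V)<\infty .
\end{equation}
It holds whenever $\Omega$ is bounded. If $\U$ has a density, then $V=\{0\}$ and \eqref{H1} means exactly that $\Omega$ is bounded.

\begin{theorem}\label{t:dich}
\leavevmode
\begin{enumerate}
\item If \eqref{H1} fails, then $F$ is admissible if and only if it is a Gaussian mixture.
\item If \eqref{H1} holds, then for every $r>0$ there is an admissible $F$ with $F(0)=1$ and $F=0$ on $[r,\infty)$.
\end{enumerate}
\end{theorem}

A nonzero Gaussian mixture never vanishes. Hence, for $r<D$, the kernel in item 2 differs from all those of \cite[Theorem 3.1]{BBGL23}. If $\U$ is finitely supported, item 2 is classical because $L^2(\U)$ has finite dimension. Its content lies in the infinite dimensional case.

\subsection{Construction of new positive definite kernels}

From now on, set $q=d$ if $\U$ is compactly supported, and $q=3d/2$ otherwise. For a real function $h(s)=\int_\R e^{\ii\xi s}d\beta(\xi)$, with $\beta$ a complex measure, let
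\begin{equation}\label{e:norm}
\|h\|_B=\int_\R\exp\big(B\log^{q+1}(2+|\xi|)\big)\,d|\beta|(\xi).
\end{equation}
This is finite, for instance, for cutoffs and trigonometric polynomials. The next result reduces to \cite[Theorem 3.1]{BBGL23} when $h=0$.

\begin{theorem}\label{t:pert}
Let $\Omega$ be bounded. There is $B>0$ such that, for each $u_0\ge1$, the following holds with some constant $C_0$. If $\nu$ is a finite nonnegative measure on $[0,\infty)$, if $\|h\|_B<\infty$, and if
\[
d\nu(u)\ge C_0\|h\|_B\,e^{-(\log u)^{q+1}}du\quad\text{on }[u_0,\infty),
\]
then $F(t)=\int e^{-ut^2}d\nu(u)+h(t^2)$ is admissible.
\end{theorem}

In particular, $M_\alpha(t/\ell)+h(t^2)$ is admissible whenever $\|h\|_B$ is small enough, with no sign condition on $h$.

We now give the kernels behind item 2 of Theorem~\ref{t:dich}. Fix $\alpha>0$ and a taper $\chi$, on which constants may also depend. For $\ell,r>0$, let
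\[
K_\ell=M_\alpha(\rho/\ell),\qquad K_{\ell,r}=M_\alpha(\rho/\ell)\,\chi(\rho^2/r^2),\qquad L=\log(3+1/r).
\]

\begin{theorem}[Truncated Mat\'ern kernels]\label{t:taper}
Assume \eqref{H1}. There are $c_1,C_1>0$ such that, whenever $r/\ell\ge C_1L^q\log L$,
\begin{equation}\label{e:equiv}
(1-e^{-c_1r/\ell})K_\ell\preceq K_{\ell,r}\preceq(1+e^{-c_1r/\ell})K_\ell\quad\text{on }\PSG .
\end{equation}
In particular, $K_{\ell,r}$ is positive definite.
\end{theorem}

By \eqref{e:equiv}, the two kernels have the same reproducing kernel Hilbert space, with equivalent norms. So $K_{\ell,r}$ is strictly positive definite, or universal, exactly when $K_\ell$ is.

\begin{corollary}\label{c:shape}
Let $\Omega$ be bounded, $r>0$ and $\|h\|_B<\infty$. There is an admissible $F$ such that $F(t)=h(t^2)$ for all $t\ge r$.
\end{corollary}

\subsection{Optimality of the conditions}

The lower bounds use the following assumption, under which $q=d$. It covers the uniform references on a cube or a ball.
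\begin{quote}
(H2) The set $\Omega$ is bounded with nonempty interior. The measure $\U$ is compactly supported and dominates a positive multiple of Lebesgue measure on some cube.
\end{quote}

\begin{theorem}\label{t:sharp}
Assume {\rm(H2)}.
\begin{enumerate}
\item There are $c,r_0>0$ such that, if $r\le r_0$ and $K_{\ell,r}$ is positive definite, then $r/\ell\ge c\,(L/\log L)^d$.
\item Let $\psi$ be a cutoff supported in $(0,D^2)$. There are $c,C,\xi_0>0$ such that every admissible $F$ satisfies
\begin{equation}\label{e:nec}
\Big|\int F(\sqrt s)\psi(s)e^{-\ii\xi s}ds\Big|\le CF(0)\exp\Big(-c\frac{(\log\xi)^{d+1}}{(\log\log\xi)^d}\Big),\qquad\xi\ge\xi_0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:sharp}
Assume {\rm(H2)}. Every admissible $F$ is $C^\infty$ on $(0,D)$. Moreover, Theorem~\ref{t:pert} becomes false if the exponent $d+1$ in \eqref{e:norm} is lowered.
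\end{corollary}

The Askey, spherical and Wendland functions are not $C^\infty$ at the end of their support. Under (H2), they are therefore never admissible with a range below $D$.

Finally, some lower bound on the tail of $\nu$ is needed in Theorem~\ref{t:pert}. Indeed, by the next result, the square exponential kernel cannot be modified away from the origin alone.

\begin{proposition}\label{p:rigid}
Let $\Omega$ be bounded and let $h$ be real analytic on an open interval containing $[0,D^2]$. If $F$ is admissible and $F(t)=h(t^2)$ near $0$, then $F(t)=h(t^2)$ on $[0,D]$.
\end{proposition}

\section{Gaussian processes using truncated Sinkhorn kernels}\label{s:gp}

In this section \eqref{H1} holds, $r/\ell\ge C_1L^q\log L$, and $\eta=e^{-c_1r/\ell}$.

\subsection{Continuity and finite range of dependence}

\begin{proposition}\label{p:gp}
Let $\Omega$ be bounded. There is a centered GP on $\mathcal P(\Omega)$ with covariance $K_{\ell,r}$ whose paths are almost surely $\rho$-continuous. Its restrictions to two sets at $\rho$-distance at least $r$ are independent.
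\end{proposition}

\subsection{Prediction}

The comparison \eqref{e:equiv} does not depend on the number or the position of the inputs. A classical argument on misspecified covariances, see \cite{Ste99}, then gives the following.

\begin{proposition}\label{p:pred}
Let $Z$ be a centered GP with covariance $K_\ell$, observed at ${\rm P}_1,\dots,{\rm P}_n$, possibly with independent centered noise of known variance. Predict $Z({\rm P}_0)$ by a best linear predictor computed as if the covariance were $K_{\ell,r}$. The mean squared error is at most $(1+\eta)/(1-\eta)$ times that of the best linear predictor.
\end{proposition}

\section{Conclusion}

Complete monotonicity characterizes the valid radial Sinkhorn kernels exactly when \eqref{H1} fails. Otherwise, the potentials are close enough to finite dimensional spaces to carry kernels of arbitrarily small range. In that case we do not describe all admissible functions. Under (H2), our necessary and sufficient conditions have the same exponents but differ by powers of an iterated logarithm. The constants have not been optimized or evaluated numerically.

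\appendix

\section{Proofs and auxiliary results for Section~\ref{s:ker}}

\subsection{The set of potentials}

For a measure $\mu$ on $\R^d$, write
\[
\Lap\mu(y)=\int e^{\langle x,y\rangle/\epsilon}d\mu(x),\qquad
\Pi\phi=\phi-\int\phi\,d\U,\qquad \Psi(\mu)=\epsilon\,\Pi\log\Lap\mu .
\]

\begin{lemma}\label{l:par}
For each ${\rm P}\in\PSG$, there is a positive measure $\mu$ on $\Omega$, with $0<\Lap\mu<\infty$ $\U$-a.e., such that $g^{\rm P}=\Pi(\frac12\|\cdot\|^2)-\Psi(\mu)$. Conversely, for each finite nonzero positive $\mu$ carried by a bounded subset of $\Omega$, this identity holds for some ${\rm P}\in\PSG$.
\end{lemma}

\begin{proof}
Given ${\rm P}$, take $d\mu=e^{(f-\|x\|^2/2)/\epsilon}d{\rm P}$ and use the second marginal in \eqref{e:sch}. Given $\mu$, the function $\log\Lap\mu$ grows at most linearly. Hence $w(x)=\int e^{\langle x,y\rangle/\epsilon}\Lap\mu(y)^{-1}d\U(y)$ is finite, positive and continuous. By Fubini's theorem, ${\rm P}=w\mu$ is a probability, and it has bounded support. The integrable functions $f=\frac12\|x\|^2-\epsilon\log w$ and $g=\frac12\|y\|^2-\epsilon\log\Lap\mu$ satisfy \eqref{e:sch}.
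\end{proof}

For bounded $\Omega$, the measure $\mu$ is finite and can be normalized. The set of potentials is then isometric to $\Psi(\mathcal P(\Omega))$. Since $|\log\Lap\mu(y)|\le C\|y\|$ for $\mu\in\mathcal P(\Omega)$, we get $D<\infty$.

Write $x=x^V+x^\perp$ for the decomposition along $V\oplus V^\perp$. The map $y\mapsto y^V$ takes finitely many values on $\supp\U$. We call its level sets in $\supp\U$ the \emph{pieces}. They are relatively open in $\supp\U$, and thus have positive mass.

\begin{lemma}\label{l:width}
Assume \eqref{H1}. There are $A\ge2$ and a map $z:\PSG\to\ell^2(\mathbb N)$ such that $\|z({\rm P})-z({\rm Q})\|=\rho({\rm P},{\rm Q})$ and
\[
\sum_{i>Am^q}\big(z_i({\rm P})-z_i({\rm Q})\big)^2\le e^{-m}\qquad\text{for all ${\rm P},{\rm Q}$ and all real }m\ge1 .
\]
\end{lemma}

\begin{proof}
We use an analytic form of the well-known smoothness of the potentials, see \cite{MNW19}. Let $R>0$ bound $\|x^\perp\|$ on $\Omega$, and let $\mu$ correspond to ${\rm P}$ as in Lemma~\ref{l:par}. On a piece where $y^V=y_*$, we have $\langle x,y\rangle=\langle x,y_*\rangle+\langle x^\perp,y\rangle$. The measure $e^{\langle x,y_*\rangle/\epsilon}d\mu$ is finite, because $\Lap\mu$ is finite somewhere on the piece. So, on this piece, $\log\Lap\mu$ is a constant plus $\phi=\log\Lap\tilde\mu$, where $\tilde\mu$ is a probability on the ball of radius $R$. In particular $|\phi(y)|\le R\|y\|/\epsilon$.

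Let $y_0,w\in\R^d$ with $\|w\|\le\delta:=\epsilon/(6R)$. The difference $\phi(y_0+\zeta w)-\phi(y_0)$ is the logarithm of an average of $e^{\zeta\langle x,w\rangle/\epsilon}$ over $\|x\|\le R$. For complex $|\zeta|\le2$, this average is within $e^{1/3}-1<1/2$ of $1$. Its logarithm is therefore holomorphic and bounded by $1$. By Cauchy's estimates, the Taylor polynomial of $\phi$ of degree $m$ at $y_0$ has error at most $2^{-m}$ within distance $\delta$ of $y_0$.

For an integer $m\ge1$, choose $S\ge1$ with $\int_{\|y\|>S}\|y\|^2d\U\le4^{-m}$. We can take $S\le C\sqrt m$, and $S\le C$ if $\U$ is compactly supported. Partition the ball of radius $S$ into at most $CS^d$ cells of diameter at most $\delta$. Let $H_m\subset L^2(\U)$ consist of the functions that, on each piece, are polynomials of degree at most $m$ on each cell and are constant outside the ball. Then $\dim H_m\le Cm^q$, and $H_m$ contains the constants. Thus $\operatorname{dist}(\Psi(\mu),H_m)\le C2^{-m}$, uniformly in ${\rm P}$.

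Orthonormalize bases of $H_1,H_2,H_4,\dots$ in this order. Let $z({\rm P})$ be the coordinates of $\Psi(\mu)$, completed by zeros if necessary. The closed span contains every $\Psi(\mu)$, so distances are preserved. The coordinates beyond index $C2^{jq}$ have squared sum at most $C4^{-2^j}$. Taking $2^j$ between $C'm$ and $2C'm$, with $C'$ large, gives the claim.
\end{proof}

\subsection{A domination inequality in Hilbert space}

We will repeatedly use the following fact. If a smooth $\phi$ satisfies $\|\phi^{(j)}\|_{L^1(\R)}\le a_0a_1^j(j!)^2$ for all $j\ge0$, then
\begin{equation}\label{e:gev}
\phi(s)=\int_\R e^{\ii\eta s}a(\eta)d\eta\quad\text{with}\quad|a(\eta)|\le Ca_0e^{-c\sqrt{|\eta|}},
\end{equation}
where $c,C$ depend only on $a_1$. To see this, integrate by parts $\lfloor\sqrt{|\eta|/(ea_1)}\rfloor$ times in the Fourier transform of $\phi$.

For a complex valued kernel $k$ and a positive definite kernel $\Gamma$, let $[k]_\Gamma\in[0,\infty]$ be the least constant such that
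\[
\Big|\sum_{i,j}c_ic_jk(x_i,x_j)\Big|\le[k]_\Gamma\sum_{i,j}c_ic_j\Gamma(x_i,x_j)
\]
for all finite families of points $x_i$ and real numbers $c_i$. Bounds on $[\cdot]_\Gamma$ can be summed and integrated. Finally, set
\[
\Delta_\lambda=\{b\in\mathbb C:\ |b|\le\lambda,\ \operatorname{Re}b\ge1/\lambda\}.
\]

\begin{proposition}\label{p:dom}
For each $q\ge1$, there are $B_0$ and $\lambda_*\ge e$, depending only on $q$, with the following property. Let $\lambda_0\ge\lambda_*$. Let $N:[\lambda_0,\infty)\to[2,\infty)$ be nondecreasing, with $N(\lambda)\le\lambda$ and $N(\lambda^a)\le a^qN(\lambda)$ for $a\ge1$. Let $X\subset\ell^2(\mathbb N)$ satisfy
\[
\sum_{i>N(\lambda)}z_i^2\le1/\lambda\qquad\text{for all }z\in X-X,\ \lambda\ge\lambda_0 .
\]
Define $\Gamma(x,y)=\int_{\lambda_0^3}^\infty e^{-u\|x-y\|^2}u^{-N(u)}du$. Then, on $X$,
\[
\big[e^{-\zeta\|x-y\|^2}\big]_\Gamma\le W(\lambda):=\lambda^{B_0N(\lambda)}\qquad\text{for all }\lambda\ge\lambda_0,\ \zeta\in\Delta_\lambda .
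\]
\end{proposition}

\begin{proof}
Take $B_0=3\cdot7^q+5^{q+1}+1$. The number $\lambda_*$ will be enlarged finitely many times, in terms of $q$ only.

Fix finitely many $x_i\in X$ and $c_i\in\R$. For a function $\phi$ on $X-X$, put $\Qf(\phi)=\sum_{i,j}c_ic_j\phi(x_i-x_j)$. Let
\[
\gamma(v)=\Qf(e^{-v\|z\|^2})\ge0,\qquad G=\int_{\lambda_0^3}^\infty\gamma(v)v^{-N(v)}dv .
\]
An \emph{atom of level} $\lambda\ge\lambda_0$ is a function $E(z)=\exp(-\sum_ib_iz_i^2)$ such that all $b_i$ lie in $\Delta_\lambda$ and $b_i$ is constant for $i>N(\lambda)$. Let $S$ be the supremum of $|\Qf(E)|/W(\lambda)$ over all $\lambda\ge\lambda_0$ and all atoms of level $\lambda$. It is finite because $|E|\le1$. We will prove $S\le G/2+S/2$. This gives $S\le G$, which implies the proposition.

Fix an atom $E$ of level $\lambda$, and let $\zeta$ be its eventual coefficient. Put
\[
n=\lfloor N(\lambda^7)\rfloor\le7^qN(\lambda),\qquad k=\lceil12^{q+1}B_0N(\lambda)\rceil .
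\]
For large $\lambda_*$, we have $2k\le\lambda^2$ and $4^k\le\lambda^{N(\lambda)}$. Write $E=E'e^{-\zeta s}$, where $E'=\exp(-\sum_{i\le n}b_iz_i^2)$ and $s=\sum_{i>n}z_i^2$. On $X-X$, we have $0\le s\le\lambda^{-7}$.

\medskip\noindent\emph{Step 1: the first $n$ coordinates.} We claim that
\begin{equation}\label{e:head}
|\Qf(E'e^{-vs})|\le\lambda^{3n}\gamma(v)\qquad\text{for }\lambda^3\le v\le\lambda^5 .
\end{equation}
For $\operatorname{Re}b>0$, we have $e^{-bt^2}=\int e^{\ii\omega t}p_b(\omega)d\omega$ with $p_b(\omega)=(4\pi b)^{-1/2}e^{-\omega^2/(4b)}$. If $b\in\Delta_\lambda$, then $\operatorname{Re}(1/b)\ge\lambda^{-3}\ge1/v$. Hence $|p_b|\le(v/|b|)^{1/2}p_v\le\lambda^3p_v$. Now
\[
\Qf(E'e^{-vs})=\int_{\R^n}\Qf\big(e^{\ii\sum_{i\le n}\omega_iz_i}e^{-vs}\big)\prod_{i\le n}p_{b_i}(\omega_i)\,d\omega .
\]
The first factor of the integrand is nonnegative, because the Gaussian kernel is positive definite. Bounding each $|p_{b_i}|$ by $\lambda^3p_v$ gives \eqref{e:head}.

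\medskip\noindent\emph{Step 2: extrapolation in the remaining coordinates.} We have
\[
\lambda^{-3}\int_{\lambda^3}^{2\lambda^3}\sum_{l=1}^k\gamma(lu)\,du\le k\lambda^{-3}\int_{\lambda^3}^{\lambda^5}\gamma(v)dv\le\tfrac12\lambda^{5^{q+1}N(\lambda)}G .
\]
Choose $u\in[\lambda^3,2\lambda^3]$ for which $\sum_l\gamma(lu)$ is at most the right-hand side. Let $w_l$ be the Lagrange weights at $\zeta$ for the nodes $u,2u,\dots,ku$:
\[
w_l=\prod_{1\le j\le k,\ j\ne l}\frac{\zeta/u-j}{l-j}.
\]
Since $|\zeta/u|\le1$, we have $|w_l|\le(k+1)\binom kl$, and so $\sum_l|w_l|\le4^k$. Define $R$ by
\[
e^{-\zeta s}=\sum_{l=1}^kw_le^{-lus}+R(s).
\]
By \eqref{e:head} and the choice of $B_0$,
\begin{equation}\label{e:main}
\Big|\Qf\Big(E'\sum_lw_le^{-lus}\Big)\Big|\le4^k\lambda^{3n}\sum_l\gamma(lu)\le\tfrac12W(\lambda)G .
\end{equation}

\medskip\noindent\emph{Step 3: the remainder is a small mixture of atoms of higher level.} Interpolation is exact on polynomials of degree less than $k$, so the entire function $R$ vanishes to order $k$ at $0$. It is bounded by $e(1+4^k)$ on the disc $|s|\le\lambda^{-5}$. For large $\lambda_*$, the Schwarz lemma gives
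\[
|R(s)|\le e(1+4^k)(3\lambda^{-2})^k\le\lambda^{-k}\qquad\text{for complex }|s|\le3\lambda^{-7}.
\]
Fix a cutoff $\chi_0$ equal to $1$ on $[0,1]$ and supported in $[-2,2]$. By Cauchy's estimates and Leibniz's rule, \eqref{e:gev} applies to $y\mapsto\chi_0(y)e^{y/\lambda^7}R(y/\lambda^7)$, with $a_0=C\lambda^{-k}$ and $a_1=C$. Therefore, with absolute constants,
\[
R(s)=\int_\R e^{-(1-\ii\lambda^7\eta)s}a(\eta)d\eta\quad\text{on }[0,\lambda^{-7}],\qquad|a(\eta)|\le C\lambda^{-k}e^{-c\sqrt{|\eta|}} .
\]
Let $\kappa=\max(\lambda,|\eta|^{1/4})$. Then $E'e^{-(1-\ii\lambda^7\eta)s}$ is an atom of level $\kappa^{12}$, and
\[
W(\kappa^{12})\le\kappa^{12^{q+1}B_0N(\kappa)}\le\lambda^ke^{c\sqrt{|\eta|}/2}.
\]
If $\kappa=\lambda$, the last inequality follows from the choice of $k$. Otherwise $\kappa^2=\sqrt{|\eta|}$, and it follows from $N(\kappa)\le\kappa$ when $\lambda_*$ is large. Consequently,
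\[
|\Qf(E'R(s))|\le CS\int_\R e^{-c\sqrt{|\eta|}/2}d\eta\le\tfrac12W(\lambda)S,
\]
because $W(\lambda)\ge\lambda_*$ is large. Together with \eqref{e:main}, this proves $S\le G/2+S/2$.
\end{proof}

\subsection{Proofs of the constructions and of the dichotomy}

\begin{proof}[Proof of Theorem~\ref{t:pert}]
By Lemma~\ref{l:width}, Proposition~\ref{p:dom} applies to $X=z(\PSG)$ with $N(\lambda)=A(\log\lambda)^q$ and a large enough $\lambda_0\ge u_0$. Apply \eqref{e:gev} to $e^s$ times a cutoff equal to $1$ on $[0,D^2]$. This gives
\[
e^{\ii\xi\rho^2}=\int e^{-(1-\ii\xi-\ii\eta)\rho^2}a(\eta)d\eta,\qquad|a(\eta)|\le Ce^{-c\sqrt{|\eta|}} .
\]
The number $1-\ii\xi-\ii\eta$ lies in $\Delta_\lambda$ for $\lambda=\lambda_0(2+|\xi|)(1+|\eta|)$. With $B=3^qAB_0$, convexity gives
\[
\log W(\lambda)\le B\big(\log^{q+1}\lambda_0+\log^{q+1}(2+|\xi|)+\log^{q+1}(1+|\eta|)\big).
\]
Integrating in $\eta$ and then against $|\beta|$, we obtain $[h(\rho^2)]_\Gamma\le C_0\|h\|_B$, with $C_0$ independent of $h$. Since $u^{-N(u)}\le e^{-(\log u)^{q+1}}$, the assumption on $\nu$ yields
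\[
-h(\rho^2)\preceq C_0\|h\|_B\Gamma\preceq\int e^{-u\rho^2}d\nu(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:taper}]
Put $T=r/\ell$ and $s=\rho^2/r^2$. We use Proposition~\ref{p:dom} with
\[
X=r^{-1}z(\PSG),\qquad N(\lambda)=A(2L+\log\lambda)^q,\qquad\lambda_0=T .
\]
The tail condition follows from Lemma~\ref{l:width} and $e^L\ge1/r$. Moreover,
\[
\frac{N(\lambda)\log\lambda}\lambda\le C\,\frac{L^q\log\lambda+(\log\lambda)^{q+1}}\lambda .
\]
As $C_1\to\infty$, the right-hand side tends to $0$ uniformly over $L\ge\log3$ and $\lambda\ge C_1L^q\log L$. So the hypotheses of the proposition hold for large $C_1$. Furthermore, given any $\delta>0$, we can take $C_1$ so large that
\begin{equation}\label{e:W}
W(T+y)\le W\big((T+\sqrt y)^2\big)\le e^{\delta(T+\sqrt y)}\qquad\text{for all }y\ge0 .
\end{equation}
By \eqref{e:mat},
\[
K_\ell=\int_0^\infty e^{-us}w_T(u)du,\qquad w_T(u)=c_\alpha T^{2\alpha}u^{-\alpha-1}e^{-T^2/(4u)} .
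\]
For $u\ge T^3$ and large $C_1$, we have $w_T(u)\ge cu^{-N(u)}$. Hence $\Gamma\preceq CK_\ell$.

Let $s_0>0$ be such that $\chi=1$ on $[0,s_0]$. The function $\phi_u(s)=(1-\chi(s))e^{-us/2}\mathbf 1_{s>0}$ is smooth and supported in $[s_0,\infty)$. On that interval,
\[
(u/2)^je^{-us/2}\le j!\,(4/s_0)^je^{-us_0/8}e^{-us/4}.
\]
By Leibniz's rule, \eqref{e:gev} applies to $\phi_u$ with $a_0=Cu^{-1}e^{-us_0/8}$ and with $a_1$ independent of $u$. So, for $s\ge0$,
\[
(1-\chi(s))e^{-us}=\int e^{-(u/2-\ii\eta)s}a_u(\eta)d\eta,\qquad|a_u(\eta)|\le Cu^{-1}e^{-c_2(u+\sqrt{|\eta|})},
\]
where $0<c_2\le1/4$ depends only on $\chi$. Take $\delta=c_2/6$ in \eqref{e:W}. The number $u/2-\ii\eta$ lies in $\Delta_\lambda$ for $\lambda=T+u+2/u+|\eta|$. Integrating in $\eta$ and then in $u$, we get
\[
[K_\ell-K_{\ell,r}]_\Gamma\le C\int_0^\infty T^{2\alpha}u^{-\alpha-2}\,e^{\delta(T+\sqrt u+\sqrt{2/u})-c_2H}\,du,\qquad H=u+T^2/u .
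\]
Each of $T$, $1/u$, $\sqrt u$ and $\sqrt{2/u}$ is at most $H$. The integrand is thus at most $H^{3\alpha+2}e^{-c_2H/2}\le Ce^{-c_2H/4}$. Since $H\ge T+u/2$, the integral is at most $Ce^{-c_2T/4}$. Combining this with $\Gamma\preceq CK_\ell$ and enlarging $C_1$ proves \eqref{e:equiv} with $c_1=c_2/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:shape}]
Choose $\ell$ so small that $K_\ell\preceq2K_{\ell,r}$. By \eqref{e:mat} and Theorem~\ref{t:pert}, the kernel $\theta K_\ell+h(\rho^2)$ is positive definite for large $\theta$. Hence so is $2\theta K_{\ell,r}+h(\rho^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dich}]
Item 2 follows from Theorem~\ref{t:taper} with $\ell$ small. Sufficiency in item 1 is \cite[Theorem 3.1]{BBGL23}. Suppose now that \eqref{H1} fails and that $F$ is admissible. Fix $n\ge1$. By Schoenberg's theorem, it suffices to show that $F(\|x-y\|)$ is positive definite on $\R^n$.

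Choose $x_k\in\Omega$ such that $\|x_{k+1}^\perp\|/\|x_k^\perp\|\to\infty$ and $x_k^\perp/\|x_k^\perp\|\to v$. Then $w_k=x_k^\perp-x_{k-1}^\perp$ satisfies $\|w_k\|\to\infty$ and $w_k/\|w_k\|\to v$. As $v\notin V$, the form $\langle v,\cdot\rangle$ takes infinitely many values on some piece $Y$, on which $y^V=y_*$, say. Choose $-\infty=s_0<s_1<\dots<s_{n+1}=\infty$ so that the sets
\[
Y_j=\{y\in Y:\ s_j<\langle v,y\rangle<s_{j+1}\},\qquad0\le j\le n,
\]
are nonempty. They are relatively open in $\supp\U$, so $\U(Y_j)>0$.

Let $R_k=\min_{1\le i\le n}\|w_{k+i}\|^{1/2}$, and define affine functions
\[
\phi_{k,j}(y)=\langle x_{k+j},y-y_*\rangle-\sum_{i=1}^j\|w_{k+i}\|s_i+\theta_{k,j},\qquad0\le j\le n,
\]
with $\theta_{k,j}\in[0,R_k]$ chosen as follows. If the $\theta_{k,j}$ are independent and uniform, then, for each $y$, the probability that two of the values $\phi_{k,j}(y)$ are within $\sqrt{R_k}$ is at most $(n+1)^2/\sqrt{R_k}$. By Fubini's theorem, we can fix the $\theta_{k,j}$ so that the set of such $y$ has $\U$-measure at most $(n+1)^2/\sqrt{R_k}$. This bound tends to $0$.

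Let $J_k(y)$ be the smallest index maximizing $j\mapsto\phi_{k,j}(y)$. For $y\in Y$ and $1\le j\le n$,
\[
\frac{\phi_{k,j}(y)-\phi_{k,j-1}(y)}{\|w_{k+j}\|}\longrightarrow\langle v,y\rangle-s_j .
\]
Thus $J_k\to j$ pointwise on $Y_j$. Along a subsequence, $\U(J_k=j)\to m_j>0$ for every $j$.

For $b\in\R^{n+1}$, let $\psi_{k,b}=\epsilon\log\sum_je^{(\phi_{k,j}+b_j)/\epsilon}$. This equals $\epsilon\log\Lap\mu$ for a finitely supported $\mu$ on $\Omega$. Let ${\rm P}_{k,b}$ be the probability given by Lemma~\ref{l:par}. The difference $\psi_{k,b}-\psi_{k,b'}$ is bounded by $\max_j|b_j-b'_j|$. By the choice of the $\theta_{k,j}$, it differs from $(b-b')_{J_k}$ by a function tending to $0$ in $\U$-measure. For $b,b'$ in the hyperplane $\sum_jm_jb_j=0$, it follows that
\[
\rho({\rm P}_{k,b},{\rm P}_{k,b'})^2=\operatorname{Var}_\U(\psi_{k,b}-\psi_{k,b'})\longrightarrow\sum_jm_j(b_j-b_j')^2 .
\]
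The limit is a squared Euclidean distance on an $n$-dimensional space. As $F$ is continuous, we conclude by passing to the limit in the Gram matrices.
\end{proof}

\subsection{Proofs of the necessary conditions}

Under (H2), let $\sigma$ be the uniform probability on a closed cube contained in $\Omega$. The next lemma shows that the set of potentials contains nearly flat balls of large dimension.

\begin{lemma}\label{l:flat}
Assume {\rm(H2)}. Let $\tau>0$, and let $\mu_0\in\mathcal P(\Omega)$ satisfy $\mu_0\ge\tau\sigma$. For all small enough $\delta>0$, there is a Euclidean space $(E,|\cdot|)$ of polynomials, of dimension $n$ with
\[
c\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)^d\le n\le(\log(1/\delta))^d,
\]
which has the following property. For every $\mu\in\mathcal P(\Omega)$ with $\mu\ge\tau\sigma$, there is a linear map $\Lambda_\mu:E\to L^2(\U)$ such that
\[
\|\Lambda_\mu p\|\le C|p|,\qquad\langle\Lambda_\mu p,\Lambda_{\mu_0}p\rangle\ge c|p|^2 .
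\]
For $|p|\le\delta$, the measure $\mu+p\sigma$ is positive and
\[
\Psi(\mu+p\sigma)=\Psi(\mu)+\Lambda_\mu p+R_\mu(p),\qquad\|R_\mu(p)\|\le\delta^{3/2}.
\]
The constants do not depend on $\delta$ or $\mu$.
\end{lemma}

\begin{proof}
Set $|p|=\|\Lap(p\sigma)\|_{L^2(\U)}$, and let $\|p\|_\infty$ be the supremum norm on $\supp\sigma$. We first show that, for large $m$,
\begin{equation}\label{e:inv}
\|p\|_\infty\le m^{2m}|p|\qquad\text{if }\deg p\le m .
\end{equation}
For polynomials of degree at most $m$, the supremum norm on a fixed cube, the $L^2$ norm on that cube, and the sum of the moduli of the Taylor coefficients at a fixed point are equivalent up to factors $C^m$. This follows by expansion in tensor Legendre polynomials.

Normalize $p=\sum_\gamma p_\gamma x^\gamma$ by $\|p\|_\infty=1$. Let $y_0$ be the center of a cube $I$ as in (H2), and let $a_\gamma$ be the Taylor coefficients of $\Lap(p\sigma)$ at $y_0$. Then
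\[
C^{-m}\le\int p^2e^{\langle x,y_0\rangle/\epsilon}d\sigma=\sum_{|\gamma|\le m}p_\gamma\,\epsilon^{|\gamma|}\gamma!\,a_\gamma\le C^mm!\max_{|\gamma|\le m}|a_\gamma| .
\]
So the Taylor polynomial of $\Lap(p\sigma)$ of degree $2m$ has $L^2(I)$ norm at least $C^{-m}/m!$. The remainder is at most $C^m/(2m)!\le C^m/(m!)^2$ on $I$. For large $m$ we obtain $|p|\ge C^{-m}/m!\ge m^{-2m}$, which is \eqref{e:inv}.

Now take $m=\lfloor\log(1/\delta)/(10\log\log(1/\delta))\rfloor$, so that $m^{2m}\le\delta^{-1/5}$. Define
\[
E=\Big\{p:\ \deg p\le m,\ \int\frac{\Lap(p\sigma)}{\Lap\mu_0}d\U=0\Big\},\qquad\Lambda_\mu p=\epsilon\,\Pi\frac{\Lap(p\sigma)}{\Lap\mu}.
\]
Then $\binom{m+d}d-1\le n\le(m+1)^d$. On $\supp\U$, we have $1/C\le\Lap\mu\le C$ for all $\mu\in\mathcal P(\Omega)$. This gives $\|\Lambda_\mu p\|\le C|p|$ and, by the definition of $E$,
\[
\langle\Lambda_\mu p,\Lambda_{\mu_0}p\rangle=\epsilon^2\int\frac{\Lap(p\sigma)^2}{\Lap\mu\,\Lap\mu_0}d\U\ge c|p|^2 .
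\]
If $|p|\le\delta$, then $\|p\|_\infty\le\delta^{4/5}$. So $\mu+p\sigma\ge\mu/2$ and $|\Lap(p\sigma)|/\Lap\mu\le\delta^{4/5}/\tau$. Expanding the logarithm gives $\|R_\mu(p)\|\le C\delta^{8/5}\le\delta^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}, item 1]
Apply Lemma~\ref{l:flat} with $\mu=\mu_0=\sigma$ and $\delta=Cr$. For a suitable $C$, the image under $\Lambda_\sigma$ of $\{|p|\le\delta\}$ contains a centered $n$-dimensional ball of radius $r$. For small $r$, we have $n\ge c(L/\log L)^d$.

By Hoeffding's inequality, each vector of $\{\pm n^{-1/2}\}^n$ has scalar product larger than $1/4$ with at most a fraction $e^{-n/32}$ of these vectors. A maximal family with pairwise products at most $1/4$ therefore has $J\ge e^{n/32}$ elements. Rescale them to length $0.9r$; their mutual distances then exceed $1.1r$. The remainders in Lemma~\ref{l:flat} are $O(r^{3/2})$. So, for small $r$, Lemma~\ref{l:par} provides ${\rm P}_0,\dots,{\rm P}_J$ with
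\[
\rho({\rm P}_0,{\rm P}_i)\le0.95r,\qquad\rho({\rm P}_i,{\rm P}_j)\ge r\qquad(i,j\ge1,\ i\ne j).
\]
The Gram matrix of $K_{\ell,r}$ on ${\rm P}_1,\dots,{\rm P}_J$ is the identity. Positive definiteness thus forces $\sum_{i\ge1}K_{\ell,r}({\rm P}_0,{\rm P}_i)^2\le1$. With $T=r/\ell$, each $K_{\ell,r}({\rm P}_0,{\rm P}_i)$ is at least $cM_\alpha(T)$. Also $M_\alpha(T)\ge ce^{-3T}$: for $T\ge1$ use $M_\alpha(T)\ge\int_T^{2T}e^{-u}w_T(u)du$, and for $T\le1$ use monotonicity. Hence $e^{n/32-6T}\le C$, and $T\ge cn$ for small $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}, item 2]
We test the kernel against an oscillatory integral operator, in the spirit of \cite{Hor73}, while tracking the dimension. Write $\tilde F(s)=F(\sqrt s)$, and let $\supp\psi\subset[s_1,s_2]\subset(0,D^2)$. Choose $\mu_0,\mu_1\in\mathcal P(\Omega)$ with $\|\Psi(\mu_1)-\Psi(\mu_0)\|^2>s_2$. After mixing both with a small proportion $\tau$ of $\sigma$, we may assume that $\mu_t=(1-t)\mu_0+t\mu_1\ge\tau\sigma$ for $t\in[0,1]$.

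For large $\xi$, apply Lemma~\ref{l:flat} with $\delta=\xi^{-2/5}$. Let $\mathbb B$ be the ball of radius $\delta$ in $E$. For $p,p'\in\mathbb B$, put
\[
x_t(p)=\Psi(\mu_t+p\sigma),\qquad S_t(p,p')=\|x_t(p)-x_0(p')\|^2 .
\]
Both $x_t(p)$ and $\partial_tx_t(p)=\epsilon\Pi\big(\Lap(\mu_1-\mu_0)/\Lap(\mu_t+p\sigma)\big)$ have norm at most $C$. For large $\xi$, we have $S_0<s_1$ and $S_1>s_2$. By the substitution $s=S_t$, which needs no monotonicity, the integral in \eqref{e:nec} equals
\[
\int_0^1\tilde F(S_t)\psi(S_t)e^{-\ii\xi S_t}\partial_tS_t\,dt
\]
for all $p,p'$. Represent $\psi$ by \eqref{e:gev}, and average over independent uniform $p,p'\in\mathbb B$. The integral becomes
\begin{equation}\label{e:I}
\int_\R a(\eta)\int_0^1I_t(\xi-\eta)\,dt\,d\eta,\qquad I_t(\omega)=\mathbb E\big[\tilde F(S_t)\,\partial_tS_t\,e^{-\ii\omega S_t}\big].
\end{equation}
Positive definiteness gives $|\tilde F(S_t)|\le F(0)$. So the range $|\eta|>\xi/2$ contributes at most $CF(0)e^{-c\sqrt\xi}$. It remains to bound $I_t(\omega)$ for $\xi/2\le\omega\le3\xi/2$.

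For a function $k$ on $\mathbb B\times\mathbb B$, let $\|k\|_*$ be the infimum of $\sup\|\mathbf a\|\cdot\sup\|\mathbf b\|$ over the factorizations $k(p,p')=\langle\mathbf a(p),\mathbf b(p')\rangle$ by continuous maps into a complex Hilbert space. This classical norm is submultiplicative, by tensor products, and countably subadditive, by direct sums. Hence $\|e^k\|_*\le e^{\|k\|_*}$. The feature map of $F(\rho)$ gives $\|\tilde F(S_t)\|_*\le F(0)$. The identity $\partial_tS_t=2\langle\partial_tx_t(p),x_t(p)-x_0(p')\rangle$ gives $\|\partial_tS_t\|_*\le C$.

By Lemma~\ref{l:flat}, there are real continuous functions $\phi_1,\phi_2$ such that
\[
S_t=\phi_1(p)+\phi_2(p')-2\langle\Lambda_{\mu_t}p,\Lambda_{\mu_0}p'\rangle-2k_0(p,p'),
\]
where
\[
k_0(p,p')=\langle R_{\mu_t}(p),x_0(p')-x_0(0)\rangle+\langle\Lambda_{\mu_t}p,R_{\mu_0}(p')\rangle .
\]
We have $\|k_0\|_*\le C\delta^{5/2}=C/\xi$, so $\|e^{2\ii\omega k_0}\|_*\le C$. Let $G=\Lambda_{\mu_0}^*\Lambda_{\mu_t}$. The integrand of $I_t(\omega)$ therefore has the form
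\[
e^{2\ii\omega\langle Gp,p'\rangle}\langle\mathbf a(p),\mathbf b(p')\rangle,\qquad\sup\|\mathbf a\|\cdot\sup\|\mathbf b\|\le CF(0).
\]
Since $\langle Gp,p\rangle\ge c|p|^2$, we have $|\det G|\ge c^n$. Also $\operatorname{vol}(\mathbb B)\ge(2\delta/\sqrt n)^n$. The Cauchy--Schwarz inequality in $p'$ and Plancherel's theorem for Hilbert valued functions yield
\[
|I_t(\omega)|\le CF(0)\frac{(\pi/\omega)^{n/2}}{|\det G|^{1/2}\operatorname{vol}(\mathbb B)}\le CF(0)\Big(\frac{Cn}{\xi\delta^2}\Big)^{n/2}\le CF(0)\,\xi^{-n/20}.
\]
The last step uses $\xi\delta^2=\xi^{1/5}$ and $n\le(\log\xi)^d$. Inserting this in \eqref{e:I}, with $n\ge c(\log\xi/\log\log\xi)^d$, proves \eqref{e:nec}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sharp}]
The bound \eqref{e:nec} decays faster than any power of $\xi$, which gives smoothness. Let $p<d+1$, choose $\max(p,1)<p'<d+1$, and set
\[
h(s)=\sum_{j\ge1}e^{-(\log\xi_j)^{p'}}\cos(\xi_js),\qquad\xi_j=4^j .
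\]
The norm \eqref{e:norm} with exponent $p$ is finite for every $B$. Take a cutoff $\psi$ supported in $(0,D^2)$ with integral $2$. By \eqref{e:gev},
\[
\int h(s)\psi(s)e^{-\ii\xi_js}ds=e^{-(\log\xi_j)^{p'}}+O(e^{-c\sqrt{\xi_j}}).
\]
Since $M_\alpha$ satisfies \eqref{e:nec}, the function $M_\alpha(t)+\theta h(t^2)$ violates it for every $\theta\ne0$. The modified theorem would make this function admissible for small $\theta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rigid}]
We use the classical propagation of analyticity from the diagonal of a positive definite kernel. For $\mu_0,\mu_1\in\mathcal P(\Omega)$, let $\mu_t=(1-t)\mu_0+t\mu_1$ and $x_t=\Psi(\mu_t)$. This curve in $L^2(\U)$ is continuous on $[0,1]$ by dominated convergence. It is real analytic on $(0,1)$, because $|\Lap(\mu_1-\mu_0)|/\Lap\mu_t\le1/\min(t,1-t)$.

Write $k(t,t')=F(\|x_t-x_{t'}\|)=\langle\phi(t),\phi(t')\rangle$ with a feature map $\phi$. Near the diagonal of $(0,1)^2$, the kernel $k$ equals the analytic function $h(\|x_t-x_{t'}\|^2)$. By the usual criterion for mean square differentiability, $\phi$ is smooth and
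\[
\|\phi^{(j)}(t)\|^2=\partial_t^j\partial_{t'}^jk(t,t)\le C^{j+1}(j!)^2,
\]
locally uniformly in $t$. So $\phi$ is analytic, and $k$ is analytic on all of $(0,1)^2$. Hence $k=h(\|x_t-x_{t'}\|^2)$ there. As $\mu_0,\mu_1,t,t'$ vary, these distances cover $[0,D)$. We conclude by continuity.
\end{proof}

\section{Proofs for Section~\ref{s:gp}}

\begin{proof}[Proof of Proposition~\ref{p:gp}]
Let $0<\delta\le1/2$. By Lemma~\ref{l:width}, the bounded set of potentials lies within $\delta$ of an affine space of dimension at most $C\log^q(1/\delta)$. The logarithm of its $\delta$-covering number is thus at most $C\log^{q+1}(1/\delta)$. Let $a=\min(\alpha,1)$. The inequality $1-e^{-x}\le x^{a/2}$ and \eqref{e:mat} give $1-M_\alpha(t)\le Ct^a$. By \eqref{e:equiv}, the canonical distance of $K_{\ell,r}$ is then at most $C(\rho/\ell)^{a/2}$. Its entropy integral is therefore finite, and Dudley's theorem \cite{Dud67} provides a continuous version. The independence follows from the vanishing of the covariances.
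\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pred}]
Let $e(w)$ and $\tilde e(w)$ be the mean squared errors of the linear predictor with weights $w$, under $K_\ell$ and $K_{\ell,r}$ respectively. The noise adds the same nonnegative term to both. So \eqref{e:equiv} gives $(1-\eta)e\le\tilde e\le(1+\eta)e$. If $w$ minimizes $e$ and $\tilde w$ minimizes $\tilde e$, then
\[
(1-\eta)e(\tilde w)\le\tilde e(\tilde w)\le\tilde e(w)\le(1+\eta)e(w).\qedhere
\]
\end{proof}

\end{document}
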